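# EXACT CONDITIONS AND SHARP RATES FOR THE CONVERGENCE OF SMOTE SAMPLES TO ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Minority Over-sampling Technique (SMOTE) enlarges a rare class by interpolating between an observation, the seed, and one of its neighbors. For real data with left-bounded support, Kamalov proved that the point seeded at a fixed order statistic converges to it in mean. We give necessary and sufficient conditions for this convergence. They apply to every integrable distribution in any dimension. We also characterize the distributions for which all synthetic points converge to their seeds simultaneously. Under a moment bound in $\mathbb R^d$, we determine the worst-case error up to constants, for every sample size, order statistic and neighbor rank up to $n/2$. This yields the exact number of moments needed for convergence. Finally, we find the exact order of the worst-case bias of the SMOTE mean.

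*Key words and phrases.* SMOTE, order statistics, concomitants, nearest neighbors, convergence rates.

## 1. Introduction

When one class is rare in a classification problem, a common remedy is to generate more examples of it. SMOTE [2] does so by moving an observation part of the way toward a near neighbor. How far the synthetic point moves depends on where its seed lies in the sample.

Kamalov [12] studied this question through the order statistics $X_{(1)}\le\dots\le X_{(n)}$ of a real integrable variable $X$. Let $Z_{(k)}$ be generated between $X_{(k)}$ and its $m$-th nearest neighbor. The main result of [12] is that

$$D_{n,k,m}:=\mathbb E|Z_{(k)}-X_{(k)}|\to0$$

when $k,m$ are fixed and the support is bounded on the left. A second result is that $\mathbb E[Z]\to\mathbb E[X]$ when the seed of $Z$ is chosen uniformly. General supports and higher dimensions are left open there.

We treat both problems. Multivariate observations are ordered by a score, such as a coordinate, a norm or a classifier margin. There are four principal results.

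1. **Exact Conditions for Convergence to Order Statistics.** For any distribution and any given ordering, we characterize when $D_{n,k,m}\to0$ for all fixed $k,m$ (Theorem 3.3). For growing $k$ and $m$, we characterize convergence under all orderings (Theorem 3.4).

2. **Convergence at All Seeds.** Let $\mu$ be the law of $X$ and $m=o(n)$. The largest distance between a synthetic point and its seed tends to zero in probability if and only if
$$n\,\mu\{x:\mu(B(x,\varepsilon))\le m/n\}\to0\quad\text{for every }\varepsilon>0.$$
All its exponential moments then converge as well (Theorem 3.6).

3. **Sharp Rates.** Over all orderings and all laws on $\mathbb R^d$ with $\mathbb E|X|^q\le1$, where $q>1$,
$$\sup D_{n,k,m}\asymp\Big(\frac n{\sqrt k}\Big)^{1/q}\varphi\Big(\frac m{\sqrt k}\Big),\qquad k,m\le n/2.$$
Here $\varphi(z)=\min(1,z)^{\min(1/d,\,1-1/q)}$, with an explicit logarithmic factor when the two exponents agree (Theorem 3.10). For fixed $m$, a finite $q$-th moment guarantees convergence at the median under every ordering exactly when $q\ge2$ for $d=1$, $q>2$ for $d=2$, and $q\ge d$ for $d\ge3$.

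4. **Sharp Bias of the Mean.** Over the same laws, $\sup|\mathbb E[Z]-\mathbb E[X]|\asymp\varphi(m/n)$ (Theorem 3.12).

The main observation is that the $k$-th order statistic is effectively drawn from a part of the population of mass $\sqrt k/n$, while its neighbor is found in a ball of mass $m/n$. The error is governed by these two masses.

## 2. SMOTE

This section fixes the model and reviews earlier work.

### 2.1. SMOTE Algorithm

Let $X_1,\dots,X_n$ be independent copies of $X$, whose law $\mu$ is defined on a separable Banach space. Throughout, $M=\mathbb E|X|<\infty$ and $1\le m\le n/2$. No density is assumed. We use the version of SMOTE analyzed in [12].

> **Algorithm 1.** SMOTE with seed $X_i$ and neighbor rank $m$
> 1. Find the $m$-th nearest neighbor $X_{i,m}$ of $X_i$ among the other observations, breaking ties at random.
> 2. Draw an independent $\theta_i\sim\mathrm{Uniform}(0,1)$.
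> 3. Return $Z_i=X_i+\theta_i(X_{i,m}-X_i)$.

Put $R_i=|X_{i,m}-X_i|$. The point $Z$ generated from a uniformly chosen seed has the law of $Z_1$.

A *ranking* is a joint law of $(X,U)$ with $X\sim\mu$ and $U\sim\mathrm{Uniform}(0,1)$. Given independent copies $(X_i,U_i)$, let $X_{(k)},Z_{(k)},R_{(k)}$ belong to the index with the $k$-th smallest $U_i$. Thus the $X_{(k)}$ are concomitants of order statistics [4]. Every real score, with ties broken at random, gives a ranking through the probability integral transform. The usual order on the line is the ranking $X=F^{-1}(U)$, where $F$ is the distribution function.

We have $D_{n,k,m}=\frac12\mathbb E R_{(k)}$. In statements about $D_{n,k,m}$ we take $k\le(n+1)/2$. The other ranks are covered by replacing $U$ with $1-U$.

Standard SMOTE draws $m$ uniformly from $\{1,\dots,K\}$. Its error lies between $\frac12D_{n,k,\lceil K/2\rceil}$ and $D_{n,k,K}$, so Theorems 3.3 and 3.10 apply to it with $K$ in place of $m$.

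### 2.2. Existing Literature on the Convergence of SMOTE

Elreedy et al. [6] computed the density of $Z$. Sakho et al. [16] proved that $Z$ approaches its seed in probability for bounded supports and bounded the distance between them. Kamalov et al. [13] proved convergence in probability on the line, and convergence in mean for compact supports. The risk bounds of Ahmad et al. [1] and of Xia and Klusowski [18] contain a term of order $(K/n)^{1/d}$ for uniformly chosen seeds. For seeds at order statistics of unbounded data, [12] is the closest work we know.

The extreme-value literature is also relevant. On the line, the tail condition in Corollary 3.7 is Gnedenko's condition for stability of the minimum [9]. Its link with convergence in probability of extreme spacings is classical [8], and Deheuvels [5] gave an almost sure analogue. We do not claim this condition as new. In $\mathbb R^d$, the largest nearest-neighbor distance has been studied in detail for Gaussian data [14], for families of planar densities [11], and for densities proportional to $e^{-c|x|^\alpha}$ [10]. Theorem 3.6 gives no limit law, but it covers arbitrary distributions and every $m=o(n)$.

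Three tools come from earlier work. The radius $\rho_s$ below is the pseudo-distance of Chazal et al. [3]. Dyadic shells, used in Lemma 3.8, were applied to nearest-neighbor distances by Penrose and Yukich [15], who identified the critical moment $d/(d-1)$ for a uniformly chosen point. Similar exponents occur for empirical measures [7]. The passage from finite-sample examples to a single counterexample is the standard gliding hump argument.

## 3. Main results

We first compare $D_{n,k,m}$ with a deterministic quantity and derive the convergence criteria. We then turn to rates and to the mean. Throughout,

$$t=m/n,\qquad w=\sqrt k/n.$$

Let $B(x,r)$ be the closed ball and $v_r(x)=\mu(B(x,r))$. For $0<s\le\frac12$ and $0<w\le1$ define

$$\rho_s(x)=\inf\{r\ge0:v_r(x)>s\},\qquad \Lambda(s,w)=\sup_\nu\int\rho_s\,d\nu .$$

The supremum is over *admissible* measures, namely those with $\nu\le\mu/w$ and total mass at most $1$. Thus $\Lambda(s,w)$ is the average of $\rho_s$ over the fraction $w$ of the population where $\rho_s$ is largest. It is attained by a probability measure. It is nondecreasing in $s$, and $\Lambda(s,w)\le\max(1,w'/w)\Lambda(s,w')$.

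The ball $B(x,\rho_s(x))$ has mass at least $s$, and every smaller concentric ball has mass at most $s$. Markov's inequality therefore gives

$$|x|-M/s\le\rho_s(x)\le|x|+2M. \tag{3.1}$$

Let $b=b_{k,n}$ be the $\mathrm{Beta}(k,n-k+1)$ density. The law of $(X_{(k)},U_{(k)})$ has density $b(u)$ with respect to that of $(X,U)$. Given $(X_{(k)},U_{(k)})=(x,u)$, the other observations consist of $k-1$ independent draws conditioned on $U<u$ and $n-k$ independent draws conditioned on $U>u$. Their number in $B=B(x,r)$ is a sum of independent Bernoulli variables with mean

$$\lambda=\frac{k-1}{u}\,\mathbb P(X\in B,U<u)+\frac{n-k}{1-u}\,\mathbb P(X\in B,U>u). \tag{3.2}$$

This number is less than $m$ exactly when $R_{(k)}>r$. We will use Chernoff's bound: such a sum is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

Our first lemma handles ranked seeds and uniformly chosen seeds together.

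**Lemma 3.1.** *Let $(X_*,R_*)=(X_{(k)},R_{(k)})$ with $w=\sqrt k/n$ and $y=\max(1,nU_{(k)}/k)$, or let $(X_*,R_*)=(X_1,R_1)$ with $w=y=1$. Let $a\ge1$ and $0\le i\le J$ be integers with $2^Jt\le\frac12$. Write $\rho^{(j)}=\rho_{2^jt}(X_*)$. Then*

$$\mathbb E\big[R_*\mathbf 1\{R_*>\rho^{(i)}\}\big]\le C_a\Big(\sum_{j=i}^J2^{-aj}\,\mathbb E[y^a\rho^{(j)}]+\Delta_J\Big), \tag{3.3}$$

*where $C_a$ depends only on $a$ and*

$$\Delta_J=\int_0^\infty\min\{2^{-aJ},\mathbb P(|X|>r)\}\,dr+\frac{2^{-aJ}M}{2^Jt}.$$

*The bound with $i=0$ also holds for $\mathbb ER_*$. Moreover, $\mathbb E[y^a\rho^{(j)}]\le C_a\Lambda(2^jt,w)$.*

*Proof.* Stirling's formula gives $\sup b_{k,n}\le Cn/\sqrt{\min(k,n-k+1)}$ for all $1\le k\le n$. Also $(nu/k)^ab_{k,n}(u)\le a!\,b_{k+a,n+a}(u)$. Hence $\max(1,nu/k)^ab(u)$ has integral at most $C_a$ and supremum at most $C_a/w$. It follows that $\mathbb E[y^a\mathbf 1\{X_*\in\cdot\}]$ is $C_a$ times an admissible measure. For the seed $X_1$ this is immediate. This proves the last assertion and shows that $\mathbb Ey^a\le C_a$.

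We claim that

$$\mathbb P(R_*>\rho^{(j)}\mid X_*,y)\le C_a\,y^a2^{-aj}. \tag{3.4}$$

We may assume $2^j\ge8y$. The ball $B(X_*,\rho^{(j)})$ has mass $v\ge2^jt$. The conditional mean $\lambda$ of its count is at least $nv/(4y)$ in each case:

- For $k\ge2$, both coefficients in (3.2) are at least $n/(4y)$.
- For $k=1$, we have $nu\le y\le nv/8$ and $\lambda\ge(n-1)(v-u)$.
- For the seed $X_1$, we have $\lambda=(n-1)v$.

Thus $\lambda\ge2^jm/(4y)\ge2m$. By Chernoff's bound the probability in (3.4) is at most $\exp(-2^j/(32y))$, which proves the claim.

Considering the first $j$ with $R_*\le\rho^{(j)}$, if there is one, we obtain

$$R_*\mathbf 1\{R_*>\rho^{(i)}\}\le\sum_{j=i}^J\rho^{(j)}\mathbf 1\{R_*>\rho^{(\max(i,j-1))}\}+(R_*-\rho^{(J)})_+ .$$

Equation (3.4) bounds the expectation of the sum. For the last term, let $Y$ be the $(m+1)$-th smallest of $|X_1|,\dots,|X_n|$. Then $R_*\le|X_*|+Y$, so by (3.1),

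$$(R_*-\rho^{(J)})_+\le\big(Y+M/(2^Jt)\big)\mathbf 1\{R_*>\rho^{(J)}\}.$$

The event on the right has probability at most $C_a2^{-aJ}$. If $Y>r$, at least $n/2$ of the norms exceed $r$, so $\mathbb P(Y>r)\le2\mathbb P(|X|>r)$. The last term therefore has mean at most $C_a\Delta_J$. The bound for $\mathbb ER_*$ follows by adding $R_*\mathbf 1\{R_*\le\rho^{(0)}\}\le y^a\rho^{(0)}$. □

We call $J$ *maximal* if $\frac14<2^Jt\le\frac12$. For this choice, $\Delta_J\to0$ as $t\to0$, by dominated convergence. The next lemma is the corresponding lower bound.

**Lemma 3.2.** *Let $I$ be the interval of $u\in(0,1)$ on which both coefficients in (3.2) are at most $8n$. For every ranking,*

$$\mathbb ER_{(k)}\ge\tfrac12\,\mathbb E\big[\rho_{t/16}(X)\,b(U)\mathbf 1_I(U)\big]. \tag{3.5}$$

*There is an interval $W\subset I$ of length $\ell\le w$ with $\int_Wb\ge\frac18$. For some ranking, $\mathbb ER_{(k)}\ge\Lambda(t/16,w)/16$.*

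*Proof.* If $u\in I$ and $r<\rho_{t/16}(x)$, then $\lambda\le m/2$. By Markov's inequality, $R_{(k)}>r$ has conditional probability at least $\frac12$. Integration gives (3.5).

The variables $(k-1)/U_{(k)}$ and $(n-k)/(1-U_{(k)})$ have means at most $n$, so $\int_Ib\ge\frac34$. Also $\operatorname{Var}U_{(k)}\le w^2$. By Chebyshev's inequality, the part of $I$ within $2w$ of $\mathbb EU_{(k)}$ carries probability at least $\frac12$. One of its four quarters serves as $W$.

Let $\nu$ be a probability measure attaining $\Lambda(t/16,w)$. Given $U$, draw $X$ from $\nu$ if $U\in W$ and from $(\mu-\ell\nu)/(1-\ell)$ otherwise. This is a ranking, and (3.5) gives the last assertion. □

We can now state the exact form of the main result of [12].

**Theorem 3.3.** *Fix a ranking. Then $D_{n,k,m}\to0$ for all fixed $k$ and $m$ if and only if*

$$\lim_{u\downarrow0}\mathbb E[\rho_{hu}(X)\mid U\le u]=0\quad\text{for every }h>0. \tag{3.6}$$

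*Proof.* Put $g(s,u)=\mathbb E[\rho_s(X)\mathbf 1\{U\le u\}]$. This function is nondecreasing in both arguments and bounded by $3M$.

For $k=1$ we have $(0,1/n]\subset I$, and $b\ge n/e$ on this interval. If $D_{n,1,m}\to0$ for every $m$, then (3.5) gives $n\,g(m/(16n),1/n)\to0$. Taking $m\ge16h$ and $n=\lfloor1/u\rfloor$ yields (3.6).

Conversely, (3.6) with $h=1$ implies $g(s,u)\le C\max(s,u)$ for all $s\le\frac12$ and $u>0$. For fixed $k$ and $n\ge2k$ we have $\max(1,nu/k)^2b(u)\le C_k\,ne^{-nu/4}$. Consequently,

$$\mathbb E[y^2\rho^{(j)}]\le C_k\int_0^\infty n\,g\Big(\frac{2^jm}n,\frac sn\Big)e^{-s/4}\,ds.$$

The right side is $O(2^j)$ uniformly in $n$. For each fixed $j$ it tends to zero, by (3.6) and dominated convergence. Apply Lemma 3.1 with $a=2$ and $J$ maximal, and use dominated convergence in $j$. □

Next we let $k=k_n$ and $m=m_n$ grow, with corresponding masses $w_n$ and $t_n$. We assume that, for some $A\ge1$ and $0<\eta\le1$,

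$$k_n\text{ is nondecreasing},\qquad t_n\le A(n'/n)^\eta\,t_{n'}\quad(2\le n'\le n). \tag{3.7}$$

The second condition holds whenever $m_n\asymp n^\sigma$ with $0\le\sigma<1$.

**Theorem 3.4.** *Under (3.7), the following are equivalent:*

*(a) $D_{n,k_n,m_n}\to0$ for every ranking;*

*(b) $D_{n,k_n,m_n}\to0$ uniformly over rankings;*

*(c) $\Lambda(m_n/n,\sqrt{k_n}/n)\to0$.*

*Proof.* For $h\ge1$ put $H=(Ah)^{1/\eta}$ and $n'=\lfloor n/H\rfloor$. If $n\ge2H$, then (3.7) gives $ht_n\le t_{n'}\le\frac12$ and $w_{n'}\le2Hw_n$. Hence

$$\Lambda(cht_n,w_n)\le2H\,\Lambda(ct_{n'},w_{n'}),\qquad0<c\le1. \tag{3.8}$$

Assume (c). Apply Lemma 3.1 with $a\ge2/\eta$ and the largest $J$ such that $2(A2^J)^{1/\eta}\le n$. Then $2^{-aJ}=O(n^{-2})$ and $2^Jt_n\ge1/n$, so $\Delta_J\to0$. By (3.8) with $h=2^j$ and $c=1$, the $j$-th term of (3.3) is at most $C2^{-j}\Lambda(t_{n'},w_{n'})$. The last factor is bounded and tends to zero for each fixed $j$. These bounds do not involve the ranking, so (b) follows. Clearly (b) implies (a).

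Suppose (c) fails. By (3.8) with $h=16$ and $c=1/16$, there is $\delta>0$ such that $\Lambda(t_n/16,w_n)>\delta$ along a sequence $n_j$. Let $W_j,\ell_j,\nu_j$ be the objects in Lemma 3.2 and its proof for $n=n_j$. Put $g_j=\ell_j\,d\nu_j/d\mu$ and $f_j=\mathbf 1_{W_j}$. Both take values in $[0,1]$, and $\int g_j\,d\mu=\int f_j\,du=\ell_j\to0$. Define

$$g_j'=g_j\prod_{l>j}(1-g_l),\qquad f_j'=f_j\prod_{l>j}(1-f_l).$$

By telescoping, $\sum g_j'\le1$ and $\sum f_j'\le1$. The differences $g_j-g_j'$ and $f_j-f_j'$ lie in $[0,1]$ and have integrals at most $\sum_{l>j}\ell_l$. Each $\rho_s$ and each Beta density is integrable. We may therefore choose the sequence $n_j$ so sparse that, for every $j$,

$$\int\rho_{t_{n_j}/16}\,g_j'\,d\mu\ge\frac{\delta\ell_j}2,\qquad\int b_{k_{n_j},n_j}\,f_j'\,du\ge\frac1{16}.$$

The measure $\sum_j\ell_j^{-1}g_j'(x)f_j'(u)\,\mu(dx)\,du$ has marginals dominated by $\mu$ and by Lebesgue measure on $(0,1)$. Complete it to a ranking by adding the product of the two missing marginals, divided by their common mass if that mass is positive. For this ranking, (3.5) gives $\mathbb ER_{(k_n)}\ge\delta/64$ at every $n=n_j$. Thus (a) fails. □

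For fixed $k$, these conditions turn out to control all seeds at once. For $r,s\ge0$ let

$$S(r,s)=\mu\{x:v_r(x)\le s\}.$$

The key is the following composition rule.

**Lemma 3.5.** *For all $r,r',s\ge0$, we have $S(r+r',s)\le S(r,S(r',s))$.*

*Proof.* If $v_{r+r'}(x)\le s$, then every $x'\in B(x,r)$ satisfies $v_{r'}(x')\le s$. Hence $v_r(x)\le S(r',s)$. □

**Theorem 3.6.** *For any sequence $m_n=o(n)$, the following are equivalent:*

*(a) $nS(\varepsilon,m_n/n)\to0$ for every $\varepsilon>0$;*

*(b) $\max_{i\le n}|Z_i-X_i|\to0$ in probability;*

*(c) $\mathbb E\exp(\beta\max_{i\le n}|Z_i-X_i|)\to1$ for every $\beta>0$.*

*If $k$ is fixed and (3.7) holds, they are also equivalent to $D_{n,k,m_n}\to0$ for every ranking.*

*Proof.* We first show that constant factors in $t_n$ do not affect (a). Suppose that, for some $c>0$, we have $nS(\varepsilon,ct_n)\to0$ for all $\varepsilon$. Since $t_n\ge1/n$ and $S$ is nondecreasing in $s$,

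$$S(\varepsilon,s)=o(s)\quad\text{as }s\downarrow0,\text{ for every }\varepsilon>0. \tag{3.9}$$

For any $c'>0$ and large $n$, Lemma 3.5 now gives $S(2\varepsilon,c't_n)\le S(\varepsilon,S(\varepsilon,c't_n))\le S(\varepsilon,ct_n)$, as required. Put $L=\max_iR_i$.

(b)⇒(a). The weight $\theta_i$ at the first index attaining $L$ is uniform and independent of $L$. Hence $L\to0$ in probability. Let $Q=\{v_\varepsilon\le t_n/4\}$ and $\alpha=\mu(Q)$. Markov's inequality gives $\mathbb P(R_1>\varepsilon)\ge3\alpha/4$, so $\alpha\le\frac12$ for large $n$.

Condition on the first index $i$ with $X_i\in Q$ and on the value of $X_i$. The other observations are independent, with laws $\mu$ or $\mu(\cdot\mid Q^c)$. Both laws are at most $2\mu$, so the expected number of other observations in $B(X_i,\varepsilon)$ is at most $m_n/2$. Therefore

$$\mathbb P(L>\varepsilon)\ge\tfrac12\big(1-(1-\alpha)^n\big).$$

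This forces $nS(\varepsilon,t_n/4)=n\alpha\to0$, and (a) follows.

(a)⇒(c). Fix $\varepsilon>0$. By (3.9), there is $\tau\in(0,\frac12)$ with $S(\varepsilon,s)\le s/4$ for $0\le s\le\tau$. Iterating Lemma 3.5 gives

$$S(j\varepsilon,s)\le4^{-j}s\qquad(0\le s\le\tau,\ j\ge1). \tag{3.10}$$

Choose $r_0$ with $\mathbb P(|X|>r_0)\le\tau$. If $|x|>r_0+j\varepsilon$, then $v_{j\varepsilon}(x)\le\tau$. Thus $\mathbb P(|X|>r_0+j\varepsilon)\le4^{-j}$. As $\varepsilon$ is arbitrary, $|X|$ has all exponential moments.

Let $\Omega$ be the event that $R_i\le\rho_\tau(X_i)$ for all $i$. For large $n$, Chernoff's bound gives $\mathbb P(\Omega^c)\le ne^{-(n-1)\tau/8}$. Since $L\le2\max_i|X_i|$,

$$\mathbb E[e^{\beta L}\mathbf 1_{\Omega^c}]\le\big(n\,\mathbb E[e^{4\beta|X|}]\,\mathbb P(\Omega^c)\big)^{1/2}\to0.$$

On $\Omega$, the inequality $R_i>r$ implies $v_r(X_i)\le\tau$. A union bound, with Chernoff's bound applied where $v_r>4t_n$, yields

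$$\mathbb P(L>r,\Omega)\le nS(r,4t_n)+n\int_{\{v_r\le\tau\}}e^{-nv_r/16}\,d\mu.$$

Take $r=(j+1)\varepsilon$ with $j\ge1$, and take $n$ so large that $S(\varepsilon,4t_n)\le1/n\le\tau$. By Lemma 3.5 and (3.10), the first term is at most $4^{-j}$. The second equals

$$\frac{n^2}{16}\int_0^\infty e^{-ns/16}\,S(r,\min(s,\tau))\,ds\le16\cdot4^{-j}.$$

So $\mathbb P(L>r,\Omega)\le17\cdot4^{2-r/\varepsilon}$ for all $r\ge0$, and

$$\limsup_n\mathbb Ee^{\beta L}\le1+17\beta\int_0^\infty e^{\beta r}4^{2-r/\varepsilon}\,dr.$$

Letting $\varepsilon\downarrow0$ proves (c).

Finally, (c) implies both (b) and $D_{n,k,m_n}\to0$ for every ranking. For fixed $k$, the latter implies (a) by Theorem 3.4, because $\Lambda(t,w)\ge\varepsilon\min\{1,S(\varepsilon,t)/w\}$. □

We will use the following fact twice. For any law on $\mathbb R^d$, any bounded set $Q$ and any $\varepsilon>0$,

$$v_\varepsilon>s\quad\mu\text{-almost everywhere on }Q,\text{ for all small }s>0. \tag{3.11}$$

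To see this, cover $Q$ by finitely many balls of diameter $\varepsilon$ and take $s$ below all of their positive masses.

On the line, the next corollary contains Theorem 3.3 and Corollaries 3.4 and 3.5 of [12], since left-bounded laws satisfy (ii) trivially.

**Corollary 3.7.** *For real $X$ with the usual order, the following are equivalent:*

*(i) $\mathbb E[X_{(k+1)}-X_{(k)}]\to0$ for some, or equivalently every, fixed $k$;*

*(ii) for all $\varepsilon,\delta>0$, we have $F(x)\le\delta F(x+\varepsilon)$ for all sufficiently negative $x$;*

*(iii) $\mathbb E\max_{k\le\alpha n}|Z_{(k)}-X_{(k)}|\to0$ for every fixed $m$ and $0<\alpha<1$.*

*Proof.* Assume (i) for some $k$. We may suppose that $F>0$ everywhere. With $n=\lfloor1/F(x+\varepsilon)\rfloor$ and $x\to-\infty$,

$$\mathbb P(X_{(k+1)}-X_{(k)}\ge\varepsilon)\ge\binom nkF(x)^k(1-F(x+\varepsilon))^{n-k}\sim\frac1{e\,k!}\Big(\frac{F(x)}{F(x+\varepsilon)}\Big)^k.$$

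This gives (ii).

Assume (ii). Choose $c$ with $F(c)>\alpha$, and compute $v$ and $S$ for the law of $\min(X,c)$. For $\delta\le\frac12$ there is $x_0<c-\varepsilon$ such that

$$v_\varepsilon(x)\ge F(x+\varepsilon)-F(x)\ge F(x)/(2\delta)\qquad(x\le x_0).$$

Together with (3.11) on $[x_0,c]$, this gives $S(\varepsilon,s)\le\mathbb P(F(X)\le2\delta s)\le2\delta s$ for small $s$. So Theorem 3.6(a) holds for the truncated law.

If $X_{(\lfloor\alpha n\rfloor+m)}\le c$, truncation changes none of the $R_{(k)}$ with $k\le\alpha n$. The opposite event has exponentially small probability, uniformly even when one observation is conditioned upon. On that event we use $R_{(k)}\le2\sum_i|X_i|$, which contributes at most $2nMe^{-c'n}$ to the mean for some $c'>0$. This proves (iii).

Finally, (iii) implies (i) for every $k$, since $X_{(k+1)}-X_{(k)}\le R_{(1)}$ when $m=k$. □

Two examples illustrate higher dimensions. First, left-boundedness is no longer sufficient. The vector $X=(U,-\log U)$ has nonnegative coordinates. Ordered by its first coordinate, it satisfies $\mathbb ER_{(1)}\ge\mathbb E\log(U_{(2)}/U_{(1)})=1$.

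Second, let $X$ be standard Gaussian in $\mathbb R^d$. For fixed $\varepsilon$ and $|x|\ge\varepsilon$,

$$ce^{-(|x|-\varepsilon/2)^2/2}\le v_\varepsilon(x)\le Ce^{-(|x|-\varepsilon)^2/2}.$$

Put $r=\sqrt{2\log(1/t)}$. For small $t$, the set $\{v_\varepsilon\le t\}$ contains $\{|x|\ge r+2\varepsilon\}$ and lies in $\{|x|\ge r+\varepsilon/4\}$. Hence $me^{-3\varepsilon r}\le nS(\varepsilon,t)\le me^{-\varepsilon r/5}$. So for $m_n=o(n)$, all seeds converge simultaneously exactly when $\log m_n=o(\sqrt{\log n})$.

We now turn to rates in Euclidean $\mathbb R^d$. Fix $q>1$ and put $\gamma=1-1/q$. In the finite-sample bounds below, $c$, $C$ and the constants in $\asymp$ depend only on $d$ and $q$. For $0<z\le1$ define

$$\varphi(z)=\begin{cases}z^{\min(1/d,\gamma)},&\gamma\ne1/d,\\ (z\log(e/z))^{1/d},&\gamma=1/d,\end{cases}$$

and let $\varphi(z)=1$ for $z>1$. Then $\varphi$ is nondecreasing and $\varphi(z)/z$ is nonincreasing. Put $\Phi(t,w)=w^{-1/q}\varphi(t/w)$.

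**Lemma 3.8.** *If $\mathbb E|X|^q\le1$, then $\Lambda(t,w)\le C\Phi(t,w)$ for all $0<t\le\frac12$ and $0<w\le1$.*

*Proof.* Let $\nu$ be admissible, $T=w^{-1/q}$ and $z=t/w$. Then $\int|x|^q\,d\nu\le T^q$, and $\rho_t(x)\le|x|+2$ by (3.1). This settles the case $z\ge1$.

Let $z<1$. Put $T_l=2^lT$, $Q_0=B(0,T)$ and $Q_l=B(0,T_l)\setminus B(0,T_{l-1})$ for $l\ge1$. The numbers $e_l=2^{lq}\nu(Q_l)$ satisfy $\sum e_l\le1+2^q$. On $Q_l$ we have $\rho_t\le3T_l$.

For $r\le3T_l$, cover $Q_l$ by at most $C(T_l/r)^d$ balls of diameter $r$. Each ball meeting $\{\rho_t>r\}$ has $\mu$-mass at most $t$. Therefore

$$\nu(Q_l\cap\{\rho_t>r\})\le\min\{2^{-lq}e_l,\ Cz(T_l/r)^d\}.$$

Integrating over $0<r\le3T_l$ gives

$$\int_{Q_l}\rho_t\,d\nu\le C_\beta\,Tz^\beta\,2^{lq(\beta-\gamma)}e_l^{1-\beta}. \tag{3.12}$$

This holds for $0\le\beta<1/d$, by $\min(x,x')\le x^{1-\beta}x'^{\beta}$. It also holds for $\beta=1/d$ when $d\ge2$, by direct integration.

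If $\gamma>1/d$, sum (3.12) with $\beta=1/d$ to obtain $CTz^{1/d}$. Otherwise let $l_0$ be the least integer with $2^{l_0q}\ge1/z$. With $\beta=0$, the terms $l>l_0$ total at most $CTz^\gamma$. If $\gamma<1/d$, a fixed $\beta\in(\gamma,1/d)$ gives the same bound for the terms $l\le l_0$. If $\gamma=1/d$, take $\beta=1/d$ and use Hölder's inequality:

$$\sum_{l\le l_0}e_l^{1-1/d}\le C(l_0+1)^{1/d}\le C\log^{1/d}(e/z).\qquad\square$$

The extremal distributions will be built from the following point sets.

**Lemma 3.9.** *For each integer $N\ge1$ there are at most $N$ points $x_i\in\mathbb R^d$ and radii $0<r_i\le|x_i|/2$ such that $|x_i-x_j|\ge r_i$ for $j\ne i$ and*

$$\sum_i|x_i|^q\le N,\qquad\sum_ir_i\ge cN\varphi(1/N),\qquad\min_i|x_i|\ge c\,\varphi(1/N).$$

*Proof.* A grid provides $K$ points in $\{T\le|x|\le2T\}$ at mutual distances at least $c_dTK^{-1/d}$, where $0<c_d\le\frac14$. Assign this radius to each point and call the result a $(K,T)$-block. If $\gamma>1/d$, use one $(N,\frac12)$-block. If $\gamma<1/d$, use one $(1,\frac12N^{1/q})$-block.

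If $\gamma=1/d$, use blocks with

$$K_l=\lfloor4^{lq}\rfloor,\qquad T_l=\tfrac12\,4^{-l}(N/p)^{1/q},\qquad0\le l<p,$$

where $p\asymp\log(eN)$ is the largest integer with $\sum_{l<p}K_l\le N$. Block $l$ is at distance at least $T_l/2$ from all later blocks, so the separation condition holds. Each block contributes at most $N/p$ to $\sum|x_i|^q$. Since $1-1/d=1/q$, each contributes at least $c(N/p)^{1/q}$ to $\sum r_i$, for a total of $cN(p/N)^{1/d}$. Finally, $T_{p-1}\ge cp^{-1/q}\ge c'\varphi(1/N)$. □

**Theorem 3.10.** *For all $1\le k\le(n+1)/2$ and $1\le m\le n/2$,*

$$\sup D_{n,k,m}\asymp\Big(\frac n{\sqrt k}\Big)^{1/q}\varphi\Big(\frac m{\sqrt k}\Big),$$

*where the supremum is over all laws on $\mathbb R^d$ with $\mathbb E|X|^q\le1$ and all rankings.*

*Proof.* The right side is $\Phi(t,w)$. Apply Lemma 3.1 with $a=\lceil3/\gamma\rceil$ and $J$ maximal. Lemma 3.8 gives $\Lambda(2^jt,w)\le C2^j\Phi(t,w)$. Since $\mathbb P(|X|>r)\le r^{-q}$,

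$$\Delta_J\le C2^{-aJ\gamma}\le C8^{-J}\le C4^{-J}t\le C4^{-J}\Phi(t,w).$$

So, for either seed in Lemma 3.1 and every $i\ge0$ with $2^it\le\frac12$,

$$\mathbb ER_*\le C\Phi(t,w),\qquad\mathbb E\big[R_*\mathbf 1\{R_*>\rho^{(i)}\}\big]\le C4^{-i}\Phi(t,w). \tag{3.13}$$

This proves the upper bound.

For the lower bound, take $N=\lceil16w/t\rceil$ in Lemma 3.9. Put mass $w/N\le t/16$ at each point $w^{-1/q}x_i$ and the remaining mass at the origin. Then $\mathbb E|X|^q\le1$, and $\rho_{t/16}\ge w^{-1/q}r_i$ at the $i$-th atom. The measure giving mass $1/N$ to each of these atoms is admissible. Since $1/N\ge\min(1,t/w)/17$,

$$\Lambda(t/16,w)\ge\frac{w^{-1/q}}N\sum_ir_i\ge c\,\Phi(t,w).$$

Lemma 3.2 completes the proof. □

The rate also decides convergence for individual distributions, including the boundary cases.

**Corollary 3.11.** *Assume (3.7). Then $D_{n,k_n,m_n}\to0$ for every law on $\mathbb R^d$ with $\mathbb E|X|^q<\infty$ and every ranking if and only if the sequence $\Phi_n=\Phi(t_n,w_n)$ is bounded.*

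*Proof.* Suppose $\Phi_n$ is bounded. Choose $r$ with $\mu(B(0,r))>\frac12$. Let $X'=X\mathbf 1\{|X|>r\}$, and let $\rho'_t$ be the radius defined by its law. We claim that $\rho_t(x)\le2\rho_t'(x)$ for $|x|>r$. If $\rho'_t(x)<|x|$, this holds because $\mu$ dominates the law of $X'$ away from the origin. Otherwise it follows from $\rho_t(x)\le|x|+r$.

By (3.11), for each $\varepsilon>0$ we have $\rho_{t_n}\le\varepsilon$ almost everywhere on $B(0,r)$ for large $n$. Applying Lemma 3.8 to a rescaling of $X'$ gives

$$\limsup_n\Lambda(t_n,w_n)\le C(\mathbb E|X'|^q)^{1/q}\sup_n\Phi_n.$$

Let $r\to\infty$ and apply Theorem 3.4.

Now suppose $\Phi_n$ is unbounded. Multiply the locations of the nonzero atoms in the proof of Theorem 3.10 by $\Phi_n^{-1/2}$. The resulting atoms have total mass at most $w_n$, total $q$-th moment at most $\Phi_n^{-q/2}$, and norms at least $c\Phi_n^{1/2}$. Choose a subsequence along which $\sum w_n\le1$ and $\sum\Phi_n^{-q/2}<\infty$, and such that each atom has more than twice the norm of every atom from an earlier stage.

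Combine these atoms and put the remaining mass at the origin. This law has a finite $q$-th moment. Since $r_i\le|x_i|/2$, the separation of each atom is preserved. Thus $\Lambda(t_n,w_n)\ge c\Phi_n^{1/2}$ along the subsequence, and Theorem 3.4 gives a ranking for which convergence fails. □

For example, let $m$ be fixed and let $k_n\asymp n^\kappa$ be nondecreasing, with $0<\kappa\le1$. The condition in Corollary 3.11 becomes

$$q\ge\frac{\max\{2,\ d(2-\kappa)\}}{\kappa},$$

except that the inequality is strict when $d=2$ and $\kappa=1$. The case $\kappa=1$ gives the thresholds for the median stated in the introduction.

Our last theorem concerns the mean. Its first assertion is included for completeness, and in $\mathbb R^d$ it is essentially due to Stone [17]. The main point is the lower bound, which shows that the displacements need not cancel on average.

**Theorem 3.12.** *If $\mathbb E|X|<\infty$ and $m=o(n)$, then $\mathbb E[Z]\to\mathbb E[X]$. For all $n\ge3$ and $1\le m\le n/2$,*

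$$\sup_{\mathbb E|X|^q\le1}\big|\mathbb E[Z]-\mathbb E[X]\big|\asymp\varphi(m/n).$$

*Proof.* Put $V=X_{1,m}-X_1$. Then $|V|=R_1$ and $\mathbb E[Z]-\mathbb E[X]=\frac12\mathbb EV$. On the support of $\mu$ we have $\rho_s\to0$ as $s\downarrow0$. By (3.1), $\mathbb E\rho_s(X)$ is at most $3M$ and tends to zero. Lemma 3.1 with $a=1$ and $J$ maximal now gives $\mathbb ER_1\to0$. The upper bound on the supremum is (3.13) with $w=1$.

For the lower bound, fix a unit vector $\xi$ and a large number $h=2^i$, to be chosen in terms of $d$ and $q$. First suppose $t\le1/(4h)$. Take $N=\lfloor1/(4ht)\rfloor$ in Lemma 3.9. Put mass $1/(2N)$ at each $x_l$ and mass $t/2$ at each $x_l'=x_l-r_l\xi/3$. The remaining mass, at least $\frac38$, goes to the origin. For large $h$,

$$\mathbb E|X|^q\le\frac12+\frac{(7/6)^q}{8h}\le1.$$

The origin and each $x_l$ have mass greater than $ht$, so $\rho_{ht}=0$ there. Every atom other than $x_l$ and $x_l'$ is at distance at least $2r_l/3$ from $x_l'$. Hence $\rho_{ht}(x_l')=r_l/3$, and $V=R_1\xi$ on the event $R_1\le\rho_{ht}(X_1)$. By (3.13),

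$$|\mathbb EV|\ge\mathbb ER_1-2\,\mathbb E\big[R_1\mathbf 1\{R_1>\rho_{ht}(X_1)\}\big]\ge\mathbb ER_1-\frac{C\varphi(t)}{h^2}.$$

Given $X_1=x_l'$, fewer than $m$ other observations equal $x_l'$ with probability at least $\frac12$. Since $tN\ge1/(8h)$ and $1/N\ge t$,

$$\mathbb ER_1\ge\frac t{12}\sum_lr_l\ge\frac{c\,\varphi(t)}h.$$

Neither $c$ nor $C$ depends on $h$. Fixing $h$ large enough gives $|\mathbb EV|\ge c\varphi(t)/(2h)$.

If $t>1/(4h)$, put mass $p=t/16$ at $\xi$ and the rest at the origin. Given $X_1=\xi$, we have $V=-\xi$ with probability at least $15/16$. The event $V=\xi$ requires at least $n-m\ge\max(2,n/2)$ other observations to equal $\xi$. By Markov's inequality for the second factorial moment, its probability is at most $8p^2\le p/4$. Thus $|\mathbb EV|\ge p/2\ge\varphi(t)/(128h)$. □

For real data with finite variance, the argument of [12] bounds the bias by $O(m/\sqrt n)$. Theorem 3.12 shows that the exact worst-case order is $\sqrt{m/n}$. Under a second moment bound it is $\sqrt{(m/n)\log(en/m)}$ in the plane and $(m/n)^{1/d}$ for $d\ge3$.

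## 4. Conclusion

We have replaced the left-boundedness assumption of [12] by necessary and sufficient conditions that hold in any dimension. Under a moment bound, the worst-case distance to the seed and the worst-case bias of the mean are now known up to constants. Seeds chosen by rank can need much stronger tail assumptions than seeds chosen uniformly. A first moment suffices for the latter, while the median of an arbitrary ordering needs $d$ moments when $d\ge3$.

Our lower bounds on the rates use discrete distributions and rankings adapted to them, so a particular score may give faster convergence. Theorem 3.3 treats a prescribed score only for fixed ranks. Extending it to growing ranks, and finding the best constants in Theorems 3.10 and 3.12, are natural next steps.
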